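# A Szegő Theorem for Independent Nonlinear Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Independent nonlinear component analysis ranks factors by the eigenvalues of a matrix $\bar J$, which is minus the mean logarithm of the Jacobian of the Brenier map from the data to a standard normal. This paper asks what becomes of $\bar J$ when the data vector is a long stretch of a time series. For every strictly stationary vector series with finite variance and finite differential entropy rate, $\bar J$ is asymptotically block Toeplitz. No mixing, smoothness or log-concavity is assumed. The symbol, which we call the entropy spectrum, (i) decomposes the entropy rate by frequency, extending the Kolmogorov–Szegő formula beyond Gaussian series; (ii) determines the limiting eigenvalues and principal factors; (iii) belongs to the Sobolev space $H^{1/2}$ whenever past and future share finite information; and (iv) gives a lower bound on the rate-distortion function that improves those of Shannon and of Binia, Zakai and Ziv. For scalar series, we determine exactly which pairs of spectral density and entropy spectrum occur, and we prove entropy power inequalities resolved by frequency.

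## 1 Introduction

Principal component analysis (PCA) of a long stretch of a stationary series is spectral analysis. The covariance matrix is Toeplitz, its eigenvalues are asymptotically distributed like the values of the spectral density $S$, and retaining the leading components amounts to filtering (Grenander and Szegő (1958), Brillinger (1981)). For a Gaussian series the same function accounts for information. The entropy rate is a constant plus the average of $\frac12\ln S$, and both the rate-distortion function and the information shared by past and future can be read from $S$.

These information identities fail without normality. Consider a Gaussian autoregression added to a deterministic broadband signal whose spectrum is chosen to make the sum uncorrelated. PCA then finds no preferred direction, although the randomness in the series is that of the autoregression.

Gunsilius and Schennach (2019) introduced a nonlinear PCA that ranks factors by entropy. They transport the data to a standard normal by the Brenier map and diagonalize $\bar J=-E\ln J$, where $J$ is the Jacobian of the map. Their theory concerns a vector of fixed dimension, and their application to macroeconomic series uses the distribution at a single date.

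Here we apply the construction to $n$ consecutive observations and ask whether it has a spectrum as $n$ grows. Stationarity alone does not answer this. A Brenier map is not compatible with taking marginals, so $\bar J$ is generally not Toeplitz, and adding one observation can change all its entries.

We show that a limiting spectrum $j$ exists whenever the variance and the entropy rate are finite. It equals $\frac12\ln S$ for Gaussian series, and in general it takes over several of the roles of that function. In the example above, it recovers the spectrum of the autoregression. The proof rests on (i) an inequality comparing the logarithmic Hessians of two convex potentials and (ii) the fact that cutting a series into long blocks loses little entropy.

Section 2 outlines the argument and states the results. Section 3 compares them with earlier work, and Section 4 gives examples. Proofs are in the Appendix.

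## 2 Method

### 2.1 Outline

Let $(Y_t)_{t\in\mathbb Z}$ take values in $\mathbb R^d$ and write $Y_{1:n}=(Y_1,\dots,Y_n)$. Denote its density by $f_n$ and its entropy by $H_n$. Let $\Phi$ be the standard normal density in any dimension, and let $c_0=\frac12\ln(2\pi e)$. The Brenier map $T_n$ from $f_n$ to $\Phi$ is the gradient of a convex potential, whose Hessian $J_n$ exists almost everywhere. Put

$$L_n=-\ln J_n(Y_{1:n}),\qquad \bar J_n=E L_n .$$

Two operations connect matrices with functions of frequency. Throughout, $d\omega$ is the uniform *probability* measure on $[-\pi,\pi]$. For a $d\times d$ matrix function $a$, let $\hat a(k)=\int e^{ik\omega}a\,d\omega$, and let $\Gamma_n(a)$ be the block Toeplitz matrix with blocks $\hat a(s-t)$. For a matrix $M$ with $d\times d$ blocks $M_{st}$, let

$$\Pi_n(M)(\omega)=\frac1n\sum_{s,t=1}^n M_{st}e^{-i(s-t)\omega}.$$

We write $aX$ for the series $X$ filtered by $a$, so that $(aX)_t=\sum_k\hat a(k)X_{t-k}$ when $X$ is uncorrelated. The trace and Frobenius norms are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\preceq$ is the semidefinite order.

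The candidate spectrum is the limit of $j_n=\Pi_n(\bar J_n)$. To see why it should exist, cut a long window into blocks of length $m$ and apply $T_m$ to each block. The resulting map is again the gradient of a convex function. Its output fails to be standard normal only through the dependence between blocks, which is small per observation when $m$ is large. This forces its logarithmic Jacobian to be close to that of $T_n$. Averaging over the $m$ positions of the cuts then produces the Toeplitz matrix $\Gamma_n(j_m)$, up to edge effects.

### 2.2 Main results

#### 2.2.1 The entropy spectrum

The following condition is in force throughout.

**Assumption 1** *The series $Y$ is strictly stationary, with mean zero and finite variance. Each $Y_{1:n}$ has a density, and the entropy rate $h=\lim H_n/n$ is finite.*

The increments $H_{n+1}-H_n$ decrease to $h$, so $\epsilon_n=H_n/n-h$ decreases to zero. We measure differences of matrices with the even convex function

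$$\Lambda(x)=\ln\cosh(x/2).$$

The first two lemmas concern a single random vector $V\in\mathbb R^N$ with finite variance, density $f$ and finite entropy. Its Brenier map to $\Phi$ is $T$, with Jacobian $J$, and $\bar J=-E\ln J(V)$.

**Lemma 1** *(i) The matrix $\ln J(V)$ is integrable and $H(V)=Nc_0+\operatorname{tr}\bar J$. The matrix $M=E[VT(V)']$ is symmetric positive definite, and $\bar J\preceq\ln M$.*

*(ii) If $P$ is an orthogonal projection of rank $k$, the $k$-dimensional entropy of $PV$ satisfies $H(PV)\ge kc_0+\operatorname{tr}(P\bar J)$.*

The entropy identity in (i) is that of Gunsilius and Schennach (2019).

**Lemma 2** *Let $\tilde\psi$ be a convex function whose Hessian $\tilde J$ is almost surely positive definite at $V$. Put $\tilde T=\nabla\tilde\psi$ and $\tilde f=\Phi(\tilde T)\det\tilde J$. There is a random variable $\zeta>0$ with $E\zeta\le1$ such that, with all functions evaluated at $V$,*

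$$\tfrac18|T-\tilde T|^2+\operatorname{tr}\Lambda(\ln J-\ln\tilde J)\le\tfrac12\ln(f/\tilde f)+\ln\zeta\quad\text{a.s.}\tag{1}$$

*In particular, the left side has expectation at most $\frac12E\ln(f/\tilde f)$.*

The main result follows from applying this comparison to blocks.

**Theorem 1** *There is a unique integrable Hermitian $d\times d$ matrix function $j$, the **entropy spectrum** of $Y$, such that for every $n$*

$$\operatorname{tr}\Lambda\big(\bar J_n-\Gamma_n(j)\big)\le\tfrac12(H_n-nh),\qquad \int\operatorname{tr}\Lambda(j_n-j)\,d\omega\le\tfrac12\epsilon_n .\tag{2}$$

*Both $n^{-1}\|\bar J_n-\Gamma_n(j)\|_1$ and $\int\|j_n-j\|_1d\omega$ are at most $\rho_n=(4d\epsilon_n+\epsilon_n^2)^{1/2}$. Moreover,*

$$h=dc_0+\int\operatorname{tr}j\,d\omega,\tag{3}$$

*and for every Lipschitz function $F$,*

$$\frac1n\operatorname{tr}F(\bar J_n)\to\int\operatorname{tr}F(j)\,d\omega .\tag{4}$$

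**Remark** The entropy rate has to be finite. If $\bar J_n$ is within $o(n)$ in trace norm of $\Gamma_n(j)$ for some integrable $j$, then taking traces shows that $H_n/n$ has a finite limit.

The factors have a limit as well. The method converts the series into Gaussian white noise by a time-invariant nonlinear filter. It then keeps the frequencies and directions in which $j$ is large.

**Theorem 2** *(i) There is a series $X$ of independent $N(0,I_d)$ vectors, obtained from $Y$ by a measurable map that commutes with time shifts, such that*

$$n^{-1}E|T_n(Y_{1:n})-X_{1:n}|^2\le4\epsilon_n .$$

*(ii) Suppose that, for almost every $\omega$, the number $c$ is not an eigenvalue of $j(\omega)$. Let $P_n$ and $p(\omega)$ project onto the eigenvectors of $\bar J_n$ and of $j(\omega)$ with eigenvalues above $c$. Then*

$$n^{-1}E|P_nT_n(Y_{1:n})-(pX)_{1:n}|^2\to0 .$$

For an ergodic series, the expectation in the definition of $\bar J_n$ can be dropped.

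**Theorem 3** *If $Y$ is ergodic, then $\int\|\Pi_n(L_n)-j\|_1\,d\omega\to0$ almost surely.*

Since $\operatorname{tr}L_n=-\ln f_n(Y_{1:n})+\ln\Phi(T_n(Y_{1:n}))$, this is a frequency-by-frequency form of the Shannon–McMillan–Breiman theorem.

#### 2.2.2 Relationship to the linear spectrum

Let $S$ be the density, with respect to $d\omega$, of the absolutely continuous part of the spectral measure of $Y$. Subscripts distinguish different series.

**Theorem 4** *(i) Almost everywhere, $j\preceq\frac12\ln S$, with equality if $Y$ is Gaussian. If the spectral measure is absolutely continuous and equality holds on a symmetric set $B$ of frequencies, then the band-passed series $\mathbf 1_BY$ is Gaussian.*

*(ii) If $Z$ is centered and stationary, has finite variance and is independent of $Y$, then*

$$\int\operatorname{tr}\Lambda(j_{Y+Z}-j_Y)\,d\omega\le\tfrac12(h_{Y+Z}-h_Y).$$

*(iii) Let $d=1$. Any even integrable real functions $S$ and $j$ with $e^{2j}\le S$ are the spectral density and entropy spectrum of an ergodic series satisfying Assumption 1.*

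By (i) and (3), $\frac12\ln S-j$ distributes over frequencies the entropy that $Y$ lacks relative to a Gaussian series with the same covariances. By (ii), an independent signal that adds nothing to the entropy rate leaves all of $j$ unchanged. By (iii), in the scalar case the spectral density imposes no further constraint on $j$.

#### 2.2.3 Past and future

The mutual information between the past and the future of $Y$ is $\mathcal E=\sup_n(H_n-nh)$. For a scalar Gaussian series with absolutely continuous spectrum, the strong Szegő theorem in Ibragimov's form says that $\sum_{k\ge1}k|\hat j(k)|^2=\mathcal E/2$ (Simon (2005), Chapter 6). The finiteness of this sum does not depend on normality.

**Theorem 5** *If $\mathcal E<\infty$, then*

$$\sup_n\|\bar J_n-\Gamma_n(j)\|_2^2\le4\mathcal E+\mathcal E^2,\qquad \sum_{k\ge1}k\|\hat j(k)\|_2^2\le2\mathcal E+\tfrac14\mathcal E^2 .$$

#### 2.2.4 Compression and noise

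Let $R(D)$ be the rate-distortion function of $Y$. It is the limit of $n^{-1}\inf I(Y_{1:n};\hat Y)$, where the infimum is over reconstructions with $E|Y_{1:n}-\hat Y|^2\le nD$.

**Theorem 6** *(i) Let $\nu_1(\omega),\dots,\nu_d(\omega)$ be the eigenvalues of $e^{2j(\omega)}$. For every $\theta>0$,*

$$R\Big(\int\sum_i\min(\theta,\nu_i)\,d\omega\Big)\ge\frac12\int\sum_i\ln^+\frac{\nu_i}\theta\,d\omega .\tag{5}$$

*For each pair $(S,j)$ in Theorem 4(iii), some series with that pair attains equality for all $\theta$.*

*(ii) Let $Y$ and $Z$ be independent scalar series satisfying Assumption 1. Then*

$$h_{Y+Z}-h_Z\ge\frac12\int\ln\Big(1+\frac{e^{2j_Y}}{S_Z}\Big)d\omega,\tag{6}$$

*and for every constant $\lambda\in(0,1)$,*

$$h_{Y+Z}\ge c_0+\int\ln\big(\sqrt\lambda\,e^{j_Y}+\sqrt{1-\lambda}\,e^{j_Z}\big)d\omega .\tag{7}$$

The right side of (5) is the reverse water-filling formula for a Gaussian series with spectral density $e^{2j}$ (Berger (1971)). Thus $Y$ is at least as hard to compress as that series, at every distortion level. When $Z$ is Gaussian, (6) reads

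$$h_{Y+Z}\ge c_0+\frac12\int\ln\big(e^{2j_Y}+e^{2j_Z}\big)d\omega,\tag{8}$$

so entropy powers can be added frequency by frequency.

## 3 Discussion

Several spectra describe non-Gaussian serial dependence, including the generalized spectrum of Hong (1999) and the copula spectra of Dette, Hallin, Kley, and Volgushev (2015). They are built from the laws of pairs $(Y_0,Y_k)$, which do not determine the entropy rate. Hallin, Nordhausen, and Radojicic (2026) propose another nonlinear PCA based on transport, and Shenfeld (2024) studies a related matrix-valued entropy along flows of densities. We know of no earlier Toeplitz limit theorem for $\bar J$ outside the Gaussian case.

The closest technical precedents concern the maps themselves. Kolesnikov (2013) bounds the distance between two Brenier maps by a relative entropy, with a nonnegative Hessian remainder in the proof. Lemma 2 is a pointwise midpoint version that keeps such a remainder, and it uses the convexity argument of McCann (1997). Kolesnikov and Zaev (2017) construct stationary maps to white noise under hypotheses on cyclic approximations, which they verify for a class of Gibbs measures. Rüschendorf and Sei (2012) give explicit optimal stationary couplings. Theorem 2(i) belongs to this line of work and needs only Assumption 1. The main new step here is the convergence of the logarithmic Jacobians.

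Two classical lower bounds on $R$ follow from (5). Shannon's bound, $R(D)\ge h-\frac d2\ln(2\pi eD/d)$, follows because the Gaussian series with spectral density $e^{2j}$ has entropy rate $h$. The bound of Binia, Zakai, and Ziv (1974) subtracts $\int\operatorname{tr}(\frac12\ln S-j)\,d\omega$ from the Gaussian rate-distortion function for $S$. It follows because the function $F_\theta$ in the proof of Theorem 6 is 1-Lipschitz. Section 4.1 gives a series for which both bounds are vacuous on a range of distortions where (5) is positive and exact.

Inequality (6) extends to non-Gaussian inputs the principle that Gaussian noise is least favorable (see Ihara (1978)). For inputs with independent coordinates, matrix entropy power inequalities go back to Zamir and Feder (1993). Applying Jensen's inequality to (7) and optimizing $\lambda$ gives Shannon's inequality $e^{2h_{Y+Z}}\ge e^{2h_Y}+e^{2h_Z}$. The optimized (7) is strictly stronger unless $j_Y-j_Z$ is constant. Our proof adapts the transport argument of Rioul (2017), which Courtade, Fathi, and Pananjady (2018) made quantitative for uniformly log-concave laws. Courtade (2019) uses an estimate closely related to Lemma 1(ii).

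The results have limits. They concern population quantities: even $L_n$ in Theorem 3 uses the true Brenier map. We do not prove (8) when both series are non-Gaussian, and we do not claim that the constants in Theorem 5 are optimal.

## 4 Illustrative Examples

### 4.1 An uncorrelated series with a peaked entropy spectrum

Fix $\beta\in(0,1)$ and apply Theorem 4(iii) with

$$S=(1-\beta)^{-2},\qquad j=-\ln|1-\beta e^{i\omega}| .$$

This is the example of the Introduction. Every covariance matrix is a multiple of the identity, yet by Theorem 2 the leading nonlinear factors form a band around frequency zero.

Both classical bounds reduce to $R(D)\ge\frac12\ln^+(1/D)$ and say nothing for $D\ge1$. The bound (5) is exact for this series and remains positive for all $D<1/(1-\beta^2)$.

### 4.2 Long memory and regime switching

A Markov chain satisfying Assumption 1 has $\mathcal E=I(Y_0;Y_1)<\infty$, so Theorem 5 applies with no mixing condition. The Lebedev–Milin inequality states that, for real $u$,

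$$\ln\int e^u\,d\omega\le\int u\,d\omega+\sum_{k\ge1}k|\hat u(k)|^2$$

(see Widom (1988)). Hence, for a scalar Markov chain, every power of $e^{2j}$ is integrable.

The spectral density can behave quite differently. Divide $(-2,-1)\cup(1,2)$ into the regimes $\pm[1+2^{-k},1+2^{1-k})$, $k\ge1$. In a regime with index $k$, redraw the regime with probability $4^{-k}$, choosing a fair sign and an index $l$ with probability proportional to $8^{-l}$. At each date, draw $Y_t$ uniformly from the current regime.

The uniform law is stationary, and $\mathcal E$ is at most the entropy $3\ln2$ of the regime. If $\mu_k\in(1,2)$ is the midpoint of the positive regime $k$, the autocovariance at lag $t\ge1$ is $\sum_k2^{-k}\mu_k^2(1-4^{-k})^t$. Summing the corresponding Poisson kernels gives $S(\omega)\asymp|\omega|^{-1/2}$ near zero.

A Gaussian series with these covariances has $e^{2j}=S$, which is not square integrable. The entropy spectrum therefore separates these two sources of long memory, whose resemblance is the subject of Diebold and Inoue (2001).

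### 4.3 The rate of convergence

Fix $n$ and let $Y_t=G_t+bG_{t-n}$, where $G$ is standard Gaussian white noise and $0<b<1$. Then $j_n=\epsilon_n=\frac12\ln(1+b^2)$, while $j=\ln|1+be^{in\omega}|$. As $b\to0$, we have $\int|j_n-j|\,d\omega\sim2b/\pi$ and $\rho_n\sim\sqrt2\,b$. The bound on $j_n-j$ in Theorem 1 is thus sharp up to a constant factor.

## 5 Conclusion

For a stationary series with finite variance and finite entropy rate, independent nonlinear component analysis becomes a form of spectral analysis as the window grows. Its spectrum decomposes the entropy rate, selects the principal factors and bounds the cost of compression. Estimating this spectrum from one observed path is a natural next problem, and Theorem 1 supplies the bias bound for an estimator based on windows of fixed length.

## A Proofs

We use the following standard facts.

**(F1) Change of variables** (McCann (1997), Section 4 and Appendix). A convex function $\psi$ is twice differentiable almost everywhere in the interior of its domain. For any probability density $q$, the function $q(\nabla\psi)\det D^2\psi$ has integral at most one over that interior. If $\nabla\psi$ transports a density $f$ to $\Phi$, then $f=\Phi(\nabla\psi)\det D^2\psi$ holds $f$-almost everywhere. The Legendre transform $\psi^*$ then has gradient $y$ and Hessian $(D^2\psi(y))^{-1}$ at $\nabla\psi(y)$, for $f$-almost every $y$.

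By Jensen's inequality, the first assertion gives

$$H(V)\le-E\ln q(\nabla\psi(V))-E\ln\det D^2\psi(V).\tag{9}$$

We also apply (9) to conditional laws.

**(F2) Golden–Thompson majorization** (Bhatia (1997), Section IX.3). For positive definite $A$ and $B$, the eigenvalues of $\ln B-\ln A$ are majorized by the logarithms of the eigenvalues of $A^{-1}B$. Summing $\Lambda$ over both lists gives

$$\ln\det\frac{A+B}2-\frac12\ln\det(AB)\ge\operatorname{tr}\Lambda(\ln B-\ln A).\tag{10}$$

With $\ell(x)=\ln(1+e^x)=\ln2+x/2+\Lambda(x)$, an equivalent form is

$$\ln\det(A+B)-\ln\det A\ge\operatorname{tr}\ell(\ln B-\ln A).\tag{11}$$

**(F3) Trace functions** (Bhatia (1997, 2007)). On Hermitian matrices, $\operatorname{tr}F$ is convex if $F$ is convex, and increasing if $F$ is increasing. It is Lipschitz in trace norm with the same constant as $F$. The logarithm is operator monotone and operator concave. A positive linear map $\mathcal M$ that preserves the identity satisfies $\mathcal M(\ln A)\preceq\ln\mathcal M(A)$, and $\operatorname{tr}F(\mathcal M(A))\le\operatorname{tr}\mathcal M(F(A))$ for convex $F$.

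Such maps include compression to a subspace, deletion of off-diagonal blocks, $\Gamma_n$ and $\Pi_n$. Hence, for convex Lipschitz $F$,

$$\int\operatorname{tr}F(\Pi_nM)\,d\omega\le\frac1n\operatorname{tr}F(M),\qquad \frac1n\operatorname{tr}F(\Gamma_na)\le\int\operatorname{tr}F(a)\,d\omega .\tag{12}$$

Also, $\Pi_n\Gamma_na$ is a Fejér mean of $a$, so it converges to $a$ in $L^1$.

**(F4) Kolmogorov–Szegő formula** (Wiener and Masani (1957)). The covariance matrices $\Sigma_n$ of a weakly stationary series satisfy $n^{-1}\ln\det\Sigma_n\to\int\ln\det S\,d\omega$.

Finally, integrating $\tanh x\ge x/\sqrt{1+x^2}$ over $x\ge 0$ gives $\Lambda(x)\ge\sqrt{1+x^2/4}-1$. This lower bound is convex in $x$ and subadditive in $x^2$. For a Hermitian $N\times N$ matrix, it follows that

$$\operatorname{tr}\Lambda(M)\le u/2\quad\Longrightarrow\quad\|M\|_1^2\le4Nu+u^2\ \text{ and }\ \|M\|_2^2\le4u+u^2 .\tag{13}$$

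By Jensen's inequality, the first implication also holds with $\operatorname{tr}\Lambda(M)$ and $\|M\|_1$ replaced by their averages over $\omega$.

**Proof of Lemma 1.** (i) Write $T=\nabla\psi$ and $\varphi=\psi^*$. Since the normal law has full support, $\varphi$ is finite everywhere. Its distributional Hessian is a positive semidefinite matrix measure, whose absolutely continuous part is $D^2\varphi$.

Integrate this measure against $\chi_R\Phi$, where the $\chi_R$ are smooth cutoffs increasing to one with $|\nabla\chi_R|\le1/R$. After integration by parts, these symmetric matrices converge to $\int\nabla\varphi(x)x'\Phi(x)dx=M$. Hence $M$ is symmetric and, by (F1),

$$E[J(V)^{-1}]\preceq M .$$

So the negative part of $\ln J(V)$ is integrable. Its trace, $\ln f(V)-\ln\Phi(T(V))$, is also integrable, and therefore so is the whole matrix. The expectation of the trace gives the entropy identity. By (F3), $\bar J\preceq\ln E[J^{-1}]\preceq\ln M$.

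(ii) Let $Q=I-P$, and condition on $PV$. On each fiber $\psi$ is convex, with gradient $QT$ and Hessian $J_Q$, the compression of $J$ to the range of $Q$. By (9) and (F3),

$$H(QV\mid PV)\le(N-k)c_0-E\ln\det J_Q\le(N-k)c_0+\operatorname{tr}(Q\bar J).$$

Subtract this from the identity in (i). ■

**Proof of Lemma 2.** Let $g=\Phi\big(\frac{T+\tilde T}2\big)\det\frac{J+\tilde J}2$ and $\zeta=g(V)/f(V)$. Applying (F1) to the average of the two potentials gives $E\zeta\le1$. The parallelogram law gives

$$\ln g-\tfrac12\ln f-\tfrac12\ln\tilde f=\tfrac18|T-\tilde T|^2+\ln\det\frac{J+\tilde J}2-\tfrac12\ln\det(J\tilde J).$$

Now (10) yields (1). The last assertion follows from $\ln\zeta\le\zeta-1$. ■

**Proof of Theorem 1.** Fix $m$. For $r\in\{0,\dots,m-1\}$, cut $\{1,\dots,n\}$ after each integer congruent to $r$ modulo $m$. All blocks have length $m$, except at most two. Let $\tilde\psi$ be the sum of the Brenier potentials of the blocks. Denote its gradient at $Y_{1:n}$ by $T_n^{m,r}$, and minus its logarithmic Hessian by $L_n^{m,r}$.

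The function $\tilde f$ of Lemma 2 is the product of the block densities. So $E\ln(f_n/\tilde f)$ is the sum of the block entropies minus $H_n$. Since $H_n\ge nh$,

$$\tfrac18E|T_n(Y_{1:n})-T_n^{m,r}|^2+E\operatorname{tr}\Lambda(L_n-L_n^{m,r})\le\tfrac12n\epsilon_m+O(1).\tag{14}$$

Here $O(1)$ is bounded in $n$ for fixed $m$.

Every interval of length $m$ is a block for exactly one $r$. Away from the two ends, the $(s,t)$ block of $m^{-1}\sum_rEL_n^{m,r}$ therefore equals

$$\frac1m\sum_{a-b=s-t}(\bar J_m)_{ab}=\hat j_m(s-t).$$

This average thus differs from $\Gamma_n(j_m)$ by $O(1)$ in trace norm. By convexity, (14) gives

$$\limsup_n\frac1n\operatorname{tr}\Lambda\big(\bar J_n-\Gamma_n(j_m)\big)\le\tfrac12\epsilon_m .\tag{15}$$

Apply $\Pi_n$ and use (12), together with $\Pi_n\Gamma_nj_m\to j_m$. This yields

$$\limsup_n\int\operatorname{tr}\Lambda(j_n-j_m)\,d\omega\le\tfrac12\epsilon_m .$$

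By (13), $\limsup_n\int\|j_n-j_m\|_1d\omega\le\rho_m$, and $\rho_m\to0$. So $(j_n)$ is Cauchy in $L^1$. Its limit $j$ satisfies the second inequality in (2), which also gives uniqueness.

From (15), (13) and (12), we have $\limsup_nn^{-1}\|\bar J_n-\Gamma_n(j)\|_1\le2\rho_m$ for every $m$. Hence

$$\|\bar J_n-\Gamma_n(j)\|_1=o(n).\tag{16}$$

Now take $n=km$ and $r=0$ in (14). Moving the expectation inside and using (16), we get

$$\operatorname{tr}\Lambda\big(\Gamma_{km}(j)-\bar J_m\oplus\dots\oplus\bar J_m\big)\le\tfrac12km\epsilon_m+o(k).$$

Deleting the off-diagonal blocks cannot increase the left side, and it leaves $k\operatorname{tr}\Lambda(\Gamma_m(j)-\bar J_m)$. Divide by $k$ and let $k\to\infty$. This proves the first inequality in (2). The norm bounds follow from (13).

Equation (3) is the limit of $H_n/n=dc_0+\int\operatorname{tr}j_n\,d\omega$. For convex Lipschitz $F$, (12) and (16) give

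$$\int\operatorname{tr}F(j_n)\,d\omega\le\frac1n\operatorname{tr}F(\bar J_n)\le\int\operatorname{tr}F(j)\,d\omega+o(1),$$

which proves (4) for such $F$. The choices $(x-c)_+$ and $|x|$ show that the eigenvalue distributions converge weakly and in first absolute moment. This gives (4) for all Lipschitz $F$. ■

**Proof of Theorem 2.** (i) Let $X^{m,r}$ be the series obtained by applying $T_m$ to every block of the partition of $\mathbb Z$ with offset $r$. Use the seminorm

$$\|U\|_*^2=\limsup_n\frac1n\sum_{t=1}^nE|U_t|^2 .$$

In (14) the end blocks contribute $O(1)$, because all coordinates involved are standard normal. Comparing two such series with $T_n(Y_{1:n})$ therefore gives

$$\|X^{m,r}-X^{m',r'}\|_*\le2\sqrt{\epsilon_m}+2\sqrt{\epsilon_{m'}} .$$

The averages $m^{-1}\sum_rX^{m,r}$ are time-invariant functions of $Y$. On such series, $\|\cdot\|_*$ is the $L^2$ norm at time zero. The averages thus converge to a series $X$ of the same kind, and $\|X^{m,0}-X\|_*\le2\sqrt{\epsilon_m}$. By stationarity, this is the stated bound.

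For $m\ge2k$, some window of length $k$ in $X_{1:m}$ is within mean square distance $8k\epsilon_m$ of a standard normal vector. Since $X$ is stationary, letting $m\to\infty$ shows that $X_{1:k}$ is standard normal.

(ii) Put $Q_n=\Gamma_n(p)$, so that $0\preceq Q_n\preceq I$. We have

$$\frac1n\operatorname{tr}\big((\bar J_n-cI)Q_n\big)=\int\operatorname{tr}\big((j_n-cI)p\big)d\omega\to\int\operatorname{tr}(j-cI)_+d\omega .$$

By (4), the same limit holds with $P_n$ in place of $Q_n$. Work in an eigenbasis of $\bar J_n$, with eigenvalues $\lambda_i$. Let $\pi_i\in\{0,1\}$ and $q_i\in[0,1]$ be the diagonal entries of $P_n$ and $Q_n$. Subtracting the two limits gives

$$\sum_i|\lambda_i-c|\,|\pi_i-q_i|=o(n).$$

The limiting eigenvalue distribution has no atom at $c$, so $\sum_i|\pi_i-q_i|=o(n)$.

The covariance of $(pX)_{1:n}$ and its cross-covariance with $X_{1:n}$ both equal $Q_n$. Hence

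$$E|P_nX_{1:n}-(pX)_{1:n}|^2=\operatorname{tr}(P_n-2P_nQ_n+Q_n)=\sum_i|\pi_i-q_i|=o(n).$$

Combine this with (i). ■

**Proof of Theorem 3.** Use the pointwise inequality (1) with the block potentials above. For fixed $m$, Markov's inequality and the Borel–Cantelli lemma show that, almost surely, $\ln\zeta\le2\ln n$ for all $r$ and all large $n$.

The theorem of Barron (1985) states that $n^{-1}\ln f_n(Y_{1:n})\to-h$ almost surely for an ergodic series satisfying Assumption 1. By the ergodic theorem, the average over $r$ of $n^{-1}\ln\tilde f(Y_{1:n})$ tends to $-H_m/m$. The end blocks are negligible, since an integrable stationary sequence is almost surely $o(n)$. With $K_n=m^{-1}\sum_rL_n^{m,r}$, convexity gives

$$\limsup_nn^{-1}\operatorname{tr}\Lambda(L_n-K_n)\le\tfrac12\epsilon_m\quad\text{a.s.}$$

Up to end blocks,

$$\Pi_n(K_n)=\frac1n\sum_{t=0}^{n-m}\Pi_m\big(-\ln J_m(Y_{t+1:t+m})\big).$$

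The ergodic theorem, applied to finitely many Fourier coefficients, shows that this converges uniformly to $j_m$. By (12), (13) and Theorem 1, $\limsup_n\int\|\Pi_n(L_n)-j\|_1d\omega\le2\rho_m$ almost surely. Let $m\to\infty$. ■

**Proof of Theorem 4.** (i) Take $X$ from Theorem 2. By Bessel's inequality, the matrices $E[Y_kX_0']$ are the coefficients $\hat a(k)$ of a function $a\in L^2$. The remainder $U=Y-aX$ is uncorrelated with $X$, so $S=aa^*+S_U$.

Let $M_n=E[Y_{1:n}T_n(Y_{1:n})']$. Parseval's identity gives $\int\|\Pi_n(xy')\|_1d\omega\le|x||y|/n$ for any vectors $x,y$. Therefore

$$\int\|\Pi_n(M_n-\Gamma_na)\|_1d\omega\le\frac1nE\big[|Y_{1:n}|\,|T_n(Y_{1:n})-X_{1:n}|\big]\to0 .$$

So $\Pi_nM_n\to a$ in $L^1$, and $a$ is positive semidefinite. By Lemma 1 and (F3), $j_n\preceq\ln(\Pi_nM_n+\delta I)$ for every $\delta>0$. Passing to an almost everywhere convergent subsequence gives $j\preceq\ln(a+\delta I)$. Since $j$ is finite almost everywhere, $a$ is invertible almost everywhere, and

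$$j\preceq\ln a=\tfrac12\ln a^2\preceq\tfrac12\ln S .$$

If $Y$ is Gaussian, (3) and (F4) show that $\operatorname{tr}(\frac12\ln S-j)$ integrates to zero, so equality holds.

If equality holds on $B$, then $S_U=0$ there. When the spectral measure of $Y$ is absolutely continuous, so is that of $U$, and hence $\mathbf 1_BU=0$. Thus $\mathbf 1_BY=(\mathbf 1_Ba)X$ is Gaussian.

(ii) The sum $Y+Z$ satisfies Assumption 1. Condition on $Z_{1:n}=z$ and apply Lemma 2 to $V=Y_{1:n}+z$. Its Brenier map is a translate of that of $Y_{1:n}$. Take for $\tilde\psi$ the unconditional Brenier potential of $(Y+Z)_{1:n}$. Averaging over $z$ gives

$$E\operatorname{tr}\Lambda(L_n^{Y+Z}-L_n^Y)\le\tfrac12(H_n^{Y+Z}-H_n^Y).$$

Move the expectation inside, apply (12) and let $n\to\infty$.

(iii) Let $G$ be Gaussian with spectral density $e^{2j}$. It satisfies Assumption 1 by (F4), and $j_G=j$ by (i). Let $\alpha$ be irrational, let $(\Theta,\Omega)$ be uniform on the two-torus and independent of $G$, and put

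$$W_t=\sqrt2\cos2\pi\big(\Theta+t\Omega+\tfrac12t(t-1)\alpha\big).$$

This series is uncorrelated with unit variance. It is generated by the map $(\Theta,\Omega)\mapsto(\Theta+\Omega,\Omega+\alpha)$, which is ergodic (Furstenberg (1961)). Set $Z=(S-e^{2j})^{1/2}W$ and $Y=G+Z$. Then $Y$ has spectral density $S$, and it is ergodic because $G$ is mixing. By (ii), it remains to show that $h_Y\le h_G$.

Fix $\delta>0$. Truncate the filter defining $Z$ so that the mean square error is at most $\delta^2$. Then round $(\Theta,\Omega)$ to a grid of mesh $n^{-2}$. For large $n$, this gives a vector $\tilde Z$ that takes $O(n^4)$ values and satisfies $E|Z_{1:n}-\tilde Z|^2\le2n\delta^2$. Let $C_n$ be the covariance of $Z_{1:n}-\tilde Z$. Since the normal law maximizes entropy for a given covariance,

$$\begin{aligned}H_n^Y&\le O(\ln n)+H(Y_{1:n}-\tilde Z)\\&\le O(\ln n)+nc_0+\tfrac12\ln\det\big(\Gamma_n(e^{2j})+C_n\big)\\&\le O(\ln n)+nc_0+\tfrac12\ln\det\Gamma_n(e^{2j}+\delta)+\frac{\operatorname{tr}C_n}{2\delta}.\end{aligned}$$

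By (F4), $h_Y\le c_0+\frac12\int\ln(e^{2j}+\delta)\,d\omega+\delta$. The right side decreases to $h_G$ as $\delta\to0$. ■

**Proof of Theorem 5.** The first bound follows from (2) and (13).

For the second, cut $\{1,\dots,n\}$ once, after $m$, and put $D=\bar J_n-\bar J_m\oplus\bar J_{n-m}$. Since $H_n-H_{n-m}\ge mh$, Lemma 2 gives

$$\operatorname{tr}\Lambda(D)\le\tfrac12(H_m+H_{n-m}-H_n)\le\tfrac12\mathcal E .$$

Let $K=I\oplus(-I)$. Because $\Lambda$ is even and convex, the same bound holds for $\frac12(D-KDK)$. The nonzero eigenvalues of this matrix are $\pm\sigma_i$, where the $\sigma_i$ are the singular values of the off-diagonal block of $\bar J_n$. Hence $\sum_i\Lambda(\sigma_i)\le\mathcal E/4$, and (13) gives

$$\sum_{t\le m<s}\|(\bar J_n)_{st}\|_2^2\le2\mathcal E+\tfrac14\mathcal E^2 .$$

Sum over $m=1,\dots,n-1$. Each pair with $s-t=k$ is counted $k$ times. By the Cauchy–Schwarz inequality, $\|\hat j_n(k)\|_2^2\le n^{-1}\sum_t\|(\bar J_n)_{t+k,t}\|_2^2$. So the asserted bound holds for $j_n$, and Fatou's lemma extends it to $j$. ■

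**Proof of Theorem 6.** (i) Let $(\lambda_i,u_i)$ be the eigenvalues and orthonormal eigenvectors of $\bar J_n$. For a reconstruction $\hat Y$, put $D_i=E[(u_i'(Y_{1:n}-\hat Y))^2]$. Let $P$ project onto the $u_i$ with $\lambda_i>\frac12\ln D_i$. Lemma 1(ii) and the Gaussian bound on entropy give

$$I(Y_{1:n};\hat Y)\ge H(PY_{1:n})-H(PY_{1:n}\mid\hat Y)\ge\sum_i\big(\lambda_i-\tfrac12\ln D_i\big)_+ .$$

Define the 1-Lipschitz function

$$F_\theta(x)=\min_{v>0}\Big\{\big(x-\tfrac12\ln v\big)_++\frac v{2\theta}\Big\}=\frac12\ln^+\frac{e^{2x}}\theta+\frac{\min(\theta,e^{2x})}{2\theta}.$$

If $\sum_iD_i\le nD$, then $I(Y_{1:n};\hat Y)+nD/(2\theta)\ge\operatorname{tr}F_\theta(\bar J_n)$. By (4),

$$R(D)+\frac D{2\theta}\ge\int\operatorname{tr}F_\theta(j)\,d\omega .$$

At the stated value of $D$, this is (5).

For equality, take $Y=G+Z$ from the proof of Theorem 4(iii). Given a reconstruction $\hat G$ of $G_{1:n}$, generated independently of $(\Theta,\Omega)$, use $\hat Y=\hat G+\tilde Z$. The mutual information increases by at most $O(\ln n)$. The root mean square error per observation increases by at most $\sqrt2\delta$. The Gaussian rate-distortion function $R_G$ is continuous on $(0,\infty)$, so letting $\delta\to0$ gives $R_Y\le R_G$.

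(ii) Abbreviate $Y_{1:n}$ and $Z_{1:n}$ to $Y$ and $Z$. Let $\psi$ be the Brenier potential of $Y$, and let $\chi$ be a convex function chosen below. Conditionally on $Y+Z=w$, apply (9) to the convex function $y\mapsto\psi(y)+\chi(w-y)$. At $Y$, its gradient is $U=T_n(Y)-\nabla\chi(Z)$ and its Hessian is $J_n(Y)+D^2\chi(Z)$. Take for $q$ the normal density with the unconditional mean and covariance of $U$. Then

$$H(Y\mid Y+Z)\le nc_0+\tfrac12\ln\det\operatorname{Var}U-E\ln\det\big(J_n(Y)+D^2\chi(Z)\big).$$

Subtract this from $H(Y)=nc_0-E\ln\det J_n(Y)$. By (11) and convexity,

$$H(Y+Z)-H(Z)\ge\operatorname{tr}\ell\big(\bar J_n^Y+E\ln D^2\chi(Z)\big)-\tfrac12\ln\det\operatorname{Var}U .\tag{17}$$

First let $\chi$ be $b$ times the Brenier potential of $Z$, for a constant $b>0$. Then $\operatorname{Var}U=(1+b^2)I$. Dividing (17) by $n$ and using (12), we obtain in the limit

$$h_{Y+Z}-h_Z\ge\int\ln\big(1+be^{j_Y-j_Z}\big)d\omega-\tfrac12\ln(1+b^2).$$

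By (3), this is (7) with $\lambda=b^2/(1+b^2)$.

Next let $\chi(z)=\frac12z'\Gamma_n(b)z$, where $b$ is a positive even trigonometric polynomial. Since $\ln\Gamma_n(b)\succeq\Gamma_n(\ln b)$, the first term on the right of (17) is at least $n\int\ln(1+be^{j_Y})\,d\omega+o(n)$.

Apart from a bounded number of end coordinates, each with bounded variance, $U$ has the covariance of white noise plus the filtered series $bZ$. Fischer's determinant inequality and (F4) give

$$\ln\det\operatorname{Var}U\le n\int\ln(1+b^2S_Z)\,d\omega+o(n).$$

Consequently,

$$h_{Y+Z}-h_Z\ge\int\Big[\ln(1+be^{j_Y})-\tfrac12\ln(1+b^2S_Z)\Big]d\omega .$$

Fejér approximation and dominated convergence extend this to every bounded even $b\ge0$. The integrand increases in $b$ on $[0,e^{j_Y}/S_Z]$, and at the right endpoint it equals $\frac12\ln(1+e^{2j_Y}/S_Z)$. Take $b=\min(K,e^{j_Y}/S_Z)$ and let $K\to\infty$. Monotone convergence gives (6). ■
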